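# Worst case mean square error of linear precoders below the redundancy needed for maximal robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Manton proved that an isometric precoder spreading $p$ symbols over $n$ sub-channels can be immune to every channel of length $L$ only if $n\ge pL$. This paper measures what is lost when $p<n<pL$. With $r=p/n$, the least worst case zero-forcing mean square error per symbol exceeds its ideal value by at most a constant times
$$\Psi=\Bigl(1-\frac1{rL}\Bigr)(rL)^{-3/2}\tan^{2L-3}\frac{\pi(1+r)}4,$$
provided $n-p$ and $pL-n$ are at least a constant times $L^2\log n$. Without this proviso, the excess is still at least a constant times $\max\{r,1/(rL)\}\Psi$. The bounds therefore agree up to a constant factor at every fixed rate, and up to an absolute constant if $r\ge1/2$ or $rL\le2$. For two-tap channels, zero padding is proved exactly optimal whenever $n-p$ divides $n$.

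## 1. Introduction

A transmitter which does not know the multipath channel can protect a message by passing it through a redundant linear precoder. Manton [7] posed the problem of choosing the precoder to minimise the mean square error (MSE) over the worst unit energy channel of length $L$. An isometric precoder of size $n\times p$ has worst case MSE at least $p$, and is called maximally robust if it attains this value. Theorems 10 and 11 of [7] show that this requires $n\ge pL$ and is possible when $n=pL$.

A rate of $1/L$ is too low for most purposes. At higher rates, the result of [7] says that some performance is lost, but gives no estimate of the loss and no design. This paper supplies both.

The loss per symbol is governed by the quantity $\Psi$ in the abstract, which vanishes at Manton's threshold. The lower bound holds at every block length. The upper bound holds once $n-p$ and $pL-n$ exceed a constant times $L^2\log n$, and exceeds the lower bound by a factor $O(\min\{1/r,rL\})$. For example, on such blocks the optimal MSE per symbol at rate one half lies within absolute constants of $L^{-3/2}(1+\sqrt2)^{2L}$. Asymptotically, each further tap costs about 7.66 dB. For $L=2$ the design problem is solved exactly at each of the rates $1/2,2/3,3/4,\dots$, of which only the first is covered by [7].

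Earlier work on unknown channels mostly uses other criteria. The MSE averaged over random channels is minimised in [8], pairwise error probability under Rayleigh fading is optimised in [14], and the trade-off between rate and error probability within the zero padded family is studied in [9]. Random isometric precoders were analysed in the large system limit, under a statistical fading model, by Debbah et al. [3]. The same ensemble is used here, but one precoder must now serve all channels at once. The closest result on the minimax problem appears still to be [7].

The analysis also draws on results about polynomials. Slepian [11] found the asymptotics of the least energy a polynomial can have on an arc. Arcs were proved extremal among sets of given measure by Tikhonov and Yuditskii [13] for the maximum norm, by Abreu and Speckbacher [1] for energy, and by Gorbachev and Tikhonov [6] for other $L^q$ norms. These results do not involve precoders. Lemma 4 below is a non-asymptotic version of those in [1,11].

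The paper is arranged as follows. Section 2 fixes the model. Section 3 proves the lower bound. Section 4 limits how much of the spectrum a channel can suppress, and Section 5 uses this to prove the upper bound. Section 6 treats two-tap channels, and Section 7 lists the conclusions and the remaining gaps.

## 2. Foundations

### 2.1. Transmission model

Throughout, $n\ge L\ge2$ and $1\le p<n$. The rate is $r=p/n$ and the redundancy is $d=n-p$. A channel $h\in\mathbb C^L$ has frequency response and power spectrum
$$H(\omega)=\sum_{l=0}^{L-1}h_le^{il\omega},\qquad \lambda(\omega)=|H(\omega)|^2.$$
Angle brackets denote the mean over a period, so $\langle\lambda\rangle=\|h\|^2$. Measures of subsets of the circle are normalised in the same way.

As in [7], a cyclic prefix makes the channel act by cyclic convolution. In the frequency domain, the receiver observes $\operatorname{diag}\{H(\omega_k)\}P\mathbf s$ in white noise of unit variance. Here $\omega_k=2\pi k/n$ for $0\le k<n$, the vector $\mathbf s\in\mathbb C^p$ holds the symbols, and $P\in\mathbb C^{n\times p}$ is the precoder. Write
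$$\Lambda(h)=\operatorname{diag}\{\lambda(\omega_k)\},\qquad U=\operatorname{diag}\{e^{i\omega_k}\}.$$

### 2.2. Figure of merit

The receiver knows $h$ and uses the zero-forcing estimator. The worst case MSE and its optimal value per symbol are
$$f(P)=\sup_{\|h\|=1}\operatorname{tr}(P^H\Lambda(h)P)^{-1},\qquad \Phi=\Phi(n,p,L)=\frac1p\inf_{P^HP=I}f(P).$$
The trace is infinite if the matrix is singular. If $n\ge pL$, then pulses spaced $L$ samples apart give $\Phi=1$.

By eigenvalue interlacing and the Cauchy–Schwarz inequality, if $A$ is positive semidefinite and $Q$ is an isometry with $j$ columns, then
$$\operatorname{tr}A^{-1}\ge\operatorname{tr}(Q^HAQ)^{-1}\ge\frac{j^2}{\operatorname{tr}Q^HAQ}.\tag{1}$$

### 2.3. Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants only. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. For $0\le x<1$, define
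$$\kappa(x)=\tan\frac{\pi(1+x)}4,\qquad\gamma(x)=2\log\kappa(x).$$
Then $\gamma(0)=0$, $\gamma'(x)=\pi/\cos(\pi x/2)$ and $\sinh\gamma(x)=2\sin(\pi x/2)/\cos^2(\pi x/2)$. Hence
$$\max\Bigl\{\pi,\frac2{1-x}\Bigr\}\le\gamma'(x)\le\frac\pi{1-x},\qquad\kappa(x)\asymp\frac1{1-x},\qquad\sinh\gamma(x)\asymp\frac x{(1-x)^2}.\tag{2}$$
Finally, put
$$\Xi=(rL)^{-3/2}\kappa(r)^{2L-3},\qquad\Psi=\Bigl(1-\frac1{rL}\Bigr)\Xi.$$

## 3. Limits on worst case performance

This section proves two lower bounds and combines them. The first makes the dimension count of [7] quantitative and is effective near the threshold.

**Lemma 1.** *If $n<pL$ and $P^HP=I$, then $f(P)-p\gtrsim(pL-n)/L$.*

**Proof.** Put $s=pL-n$ and $\delta=f(P)-p$, and assume $\delta<\infty$. Let $G_k=P^HU^kP$. For $u,v\in\mathbb C^L$, define
$$E_{u,v}(\theta)=\sum_{l\ne m}\bar u_lv_mG_{m-l}e^{i(m-l)\theta}.$$
If $\|h\|=1$, the modulated channel $(h_le^{il\theta})_l$ has $P^H\Lambda P=I+E$, where $E=E_{h,h}(\theta)$. Since $\langle E\rangle=0$ and $(1+x)^{-1}=1-x+x^2/(1+x)$,
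$$\langle\operatorname{tr}E^2(I+E)^{-1}\rangle\le\delta.$$
Call a matrix function $Y(\theta)$ *small* if $Y=Y_1+Y_2$ with $\langle\|Y_1\|_1\rangle\lesssim\delta$ and $\langle\|Y_2\|_2^2\rangle\lesssim\delta$. The function $x^2/(1+x)$ is at least $x/2$ for $x>1$ and at least $x^2/2$ for $-1<x\le1$. Splitting the eigenvalues at $1$ shows that $E_{h,h}$ is small. By polarisation, $E_{u,v}$ is small for all unit vectors $u,v$.

Let $u,v$ be normalised indicators of runs of $a$ taps, offset by $c$, where $|c|+a\le L$. It follows that
$$\sum_{k\ne0}w_{a,c}(k)G_ke^{ik\theta}\ \text{ is small},\qquad w_{a,c}(k)=\Bigl(1-\frac{|k-c|}a\Bigr)_+.\tag{3}$$

Let $b$ be the largest power of two not exceeding $L$. For integers $|k|<L$,
$$1=\frac Lbw_{L,0}(k)-\frac{L-b}bw_{L-b,0}(k)+\frac12\sum_{a=1,2,4,\dots,b/2}\bigl(w_{a,L-a}(k)+w_{a,a-L}(k)\bigr),\tag{4}$$
with the second term omitted if $b=L$. To check this, put $R_a=\min\{(L-|k|)/a,1\}$. The first two terms total $R_b$, the term with index $a$ is $R_a-R_{2a}$, and $R_1=1$.

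The block matrix $\mathbf G=[G_{m-l}]_{l,m=0}^{L-1}$ is the Gram matrix of $[P,UP,\dots,U^{L-1}P]$. Its kernel has dimension at least $s$. By (3) and (4), $\mathbf G-I$ is a combination, with coefficients of modulus at most two, of block Toeplitz matrices $[\widehat Y(m-l)]$ with small symbols $Y$. Those with index $a$ vanish outside a corner of $2a\times2a$ blocks.

An $N\times N$ block submatrix of $[\widehat Y(m-l)]$ equals $\langle[e^{i(l-m)\theta}]\otimes Y(\theta)\rangle$, and the first factor has trace norm $N$. Its trace norm is therefore at most $N\langle\|Y\|_1\rangle$. By Parseval's theorem, its squared Frobenius norm is at most $N\langle\|Y\|_2^2\rangle$.

Apply the first estimate to $Y_1$ and the second to $Y_2$, with $N=L$ for the first two terms of (4) and on the corners, with $N=2a$, for the others. Since $\sum N\lesssim L$ and $\sum\sqrt N\lesssim\sqrt L$,
$$\mathbf G-I=M_1+M_2,\qquad\|M_1\|_1\lesssim L\delta,\qquad\|M_2\|_2\lesssim\sqrt{L\delta}.$$
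If $\Pi$ is the orthogonal projection onto an $s$-dimensional subspace of $\ker\mathbf G$, then
$$s=|\operatorname{tr}\Pi(\mathbf G-I)|\lesssim L\delta+\sqrt{sL\delta}.$$
Thus $s\lesssim L\delta$. ∎

The second bound uses a Dolph–Chebyshev filter [4] whose pass band is too narrow to carry all $p$ symbols.

**Lemma 2.** *If $n<pL$ and $P^HP=I$, then $f(P)/p\gtrsim\max\{r,1/(rL)\}\,\Xi$.*

**Proof.** Define
$$j=\lceil d/(2L)\rceil,\quad x=\frac{p-j+1}n,\quad\beta=\pi x,\quad\ell=\lfloor1/r\rfloor,\quad m=L-\ell.$$
Since $rL>1$, it follows that $m\ge1$ and $j-1<d/(2L)<p/2$. Hence $j\le p$, $r/2\le x\le r$ and $r-x\le(1-r)/(2L)$.

Choose a band of $p-j$ consecutive sub-channels with centre $\theta$. If $p=j$, take $\theta$ midway between two adjacent sub-channels. Every sub-channel outside the band is at angular distance at least $\beta$ from $\theta$. With $T_m$ the Chebyshev polynomial, set
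$$H(\theta+u)=e^{imu/2}\,T_m\!\Bigl(\frac{\cos(u/2)}{\cos(\beta/2)}\Bigr)D(u),\qquad D(u)=\frac1\ell\sum_{l=0}^{\ell-1}e^{ilu}.$$
This is a polynomial of degree $L-1$ in $e^{iu}$, so it defines a channel $h$. Outside the band, $\lambda(\omega_k)\le|D(\omega_k-\theta)|^2$.

First, $\|h\|$ is estimated. Let $\varphi(u)=\operatorname{arcosh}(\cos(u/2)/\cos(\beta/2))$. Then $\varphi(0)=\gamma(x)/2$ and, for $|u|\le\beta/2$,
$$|\varphi'(u)|=\frac{|\sin(u/2)|}{2\sqrt{\sin^2(\beta/2)-\sin^2(u/2)}}\lesssim\frac{|u|}r.$$
Suppose $|u|\le\frac12\sqrt{r/L}$, so that $|u|\le r/2\le\beta/2$. Then $m(\varphi(0)-\varphi(u))\lesssim1$ and $|D(u)|\ge\cos\frac14$. As $T_m(\cosh\varphi)\ge e^{m\varphi}/2$, this gives $\lambda(\theta+u)\gtrsim e^{m\gamma(x)}$.

By (2), $m(\gamma(r)-\gamma(x))\le\pi/2$. Also $(\ell-1)\gamma(r)\le2\pi$, because $\ell=1$ unless $r\le1/2$. Therefore
$$\|h\|^2\gtrsim\sqrt{r/L}\;\kappa(r)^{2L-2}.\tag{5}$$

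Next, choose a $p\times j$ isometry $Q$ such that $PQ$ vanishes on the $p-j$ rows of the band. Since $|D|\le1$ and $\|PQ\|_2^2=j$,
$$\operatorname{tr}Q^HP^H\Lambda(h)PQ\le\min\Bigl\{j,\ \sum_k(PP^H)_{kk}|D(\omega_k-\theta)|^2\Bigr\}.\tag{6}$$
The sum has mean $p/\ell$ over the $n$ positions of the band. Take a position where it is at most $p/\ell$. Normalising $h$ and using (1) gives
$$f(P)\ge\|h\|^2\,j\max\{1,j\ell/p\}.$$
Now $j/p\ge(1-r)/(2rL)$ and $\ell\ge1/(2r)$. By (2) and (5),
$$f(P)/p\gtrsim\max\{r,(1-r)/(rL)\}\,\Xi.$$
The maximum is at least $\frac12\max\{r,1/(rL)\}$, as is seen by treating $r\le1/2$ and $r>1/2$ separately. ∎

**Theorem 3.** *If $p<n<pL$, then*
$$\Phi-1\gtrsim\max\{r,1/(rL)\}\,\Psi.$$

**Proof.** Write Lemma 2 as $\Phi\ge Z$, where $Z=c\max\{r,1/(rL)\}\Xi$. If $Z\ge2$, then $\Phi-1\ge Z/2$. If $Z<2$, Lemma 1 gives $\Phi-1\gtrsim1-1/(rL)\ge(1-1/(rL))Z/2$. ∎

## 4. The extent of spectral fades

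This section bounds the fraction of the spectrum on which a channel can be weak. Define
$$A(x)=\tfrac13\sqrt{L\sinh\gamma(x)}\;e^{-L\gamma(x)},\qquad t(x)=\frac{LA(x)}{1-x}.$$
The reduction to one arc in the next lemma is a result of [1]; see also [6]. A short proof, based on Löwner's invariance of measure under inner functions, is included for completeness.

**Lemma 4.** *Let $\|h\|=1$ and $0<x<1$. If $S$ is a finite union of arcs of total measure $1-x$, then $\langle\lambda1_S\rangle\ge A(x)$.*

**Proof.** Let $F$ be holomorphic in the disc, with real part the Poisson integral of $1_S$. Then $e^{i\pi F}$ maps the disc into the upper half-plane. Almost everywhere, its boundary values are negative on $S$ and positive off $S$. Composing with a Möbius map gives an inner function $b$ with $b(0)=0$, and an arc $J$ with $b^{-1}(J)=S$ up to a null set.

Since $b^k$ vanishes to order at least $k$ at zero, $\langle b^k\lambda\rangle=0$ for $k\ge L$. The image of $\lambda\,d\omega/2\pi$ under $b$ therefore has a density $\tilde\lambda$ which is a non-negative trigonometric polynomial of degree below $L$ and mean one. By spectral factorisation, $\tilde\lambda$ is the power spectrum of a unit norm channel. Moreover $\langle\tilde\lambda1_J\rangle=\langle\lambda1_S\rangle$. Since $\langle b^k\rangle=0$ for $k\ge1$, the map $b$ preserves Lebesgue measure, so $J$ has measure $1-x$. It thus suffices to treat $S=\{\pi x\le|\omega|\le\pi\}$.

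Put $\alpha=\langle\lambda1_S\rangle$, $a=\tan(\pi x/2)$, $\rho=1/\kappa(x)$, $\gamma=\gamma(x)$ and $\sigma=\sinh\gamma$. With $\xi=\tan(\omega/2)$,
$$\lambda\,\frac{d\omega}{2\pi}=\frac{|q(\xi)|^2\,d\xi}{\pi(1+\xi^2)^L}$$
for a polynomial $q$ of degree below $L$. Substitute $\xi(w)=2aw/(1+w^2)$. Since $\rho^{-1}-\rho=2a$,
$$1+\xi(w)^2=\frac{(\rho^2+w^2)(1+\rho^2w^2)}{\rho^2(1+w^2)^2},\qquad\xi'(w)=\frac{2a(1-w^2)}{(1+w^2)^2}.$$
The function
$$g(w)=q(\xi(w))\Bigl(\frac{\rho(1+w^2)}{1+\rho^2w^2}\Bigr)^L\sqrt{\xi'(w)}$$
is bounded and holomorphic in the disc. On the unit circle, which covers $\{|\xi|\ge a\}$ twice, $|g|^2=|q|^2(1+\xi^2)^{-L}|\xi'|$. Hence $\|g\|_{H^2}^2=\alpha$. The interval $(-1,1)$ covers $(-a,a)$ once, which gives
$$1-\alpha=\frac1\pi\int_{-1}^1|g(w)|^2B(w)^L\,dw,\qquad B(w)=\frac{1+\rho^2w^2}{\rho^2+w^2}\le\frac{e^\gamma}{1+\sigma w^2}.\tag{7}$$
In particular $B(w)^L\le e^{L\gamma}/(1+L\sigma w^2)$.

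Let $Z=e^{L\gamma}/\sqrt{L\sigma}$. The pointwise bound $|g(w)|^2\le\alpha/(1-w^2)$ shows that $|w|\le1/2$ contributes at most $\frac43\alpha Z$ to (7). On the rest of the interval $B^L\le Z$. The Fejér–Riesz inequality $\int_{-1}^1|g|^2\le\pi\|g\|_{H^2}^2$ [5] bounds that contribution by $\alpha Z$. Finally, $B(1)=1$ implies $1\le Z/2$. Therefore
$$1=(1-\alpha)+\alpha\le(\tfrac43+1+\tfrac12)\alpha Z\le3\alpha Z.\qquad∎$$

**Lemma 5.** *There is an absolute constant $K\ge0$ such that, if $\|h\|=1$, $1/L\le x<1$ and $t=t(x)$, then*
$$\Bigl\langle\frac t{t+\lambda}\Bigr\rangle\le(1-x)e^{K/L}.$$

**Proof.** Put $\varepsilon=1-x$ and $a=1+2L/3$. It is first shown that a finite union of arcs $S$ of measure $v\varepsilon$, with $v\ge1$, satisfies
$$\langle\lambda1_S\rangle\ge\frac{A(x)v^a}6\ge\frac{\varepsilon tv^a}{9a}.\tag{8}$$
Let $y=1-v\varepsilon$ and suppose $y\ge1/L$. By (2), $\Delta=\gamma(x)-\gamma(y)\ge2\log v$ and $\gamma(y)\ge\pi/L$. Concavity gives
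$$\frac{1-e^{-2\gamma(x)}}{1-e^{-2\gamma(y)}}\le\frac{\gamma(x)}{\gamma(y)}\le e^{L\Delta/\pi}.$$
Thus
$$A(y)/A(x)\ge e^{(L-1/2-L/(2\pi))\Delta}\ge v^{2L-1-L/\pi}\ge v^a,$$
and Lemma 4 applies. If $y<1/L$, pass to a subset of measure $1-1/L$. This multiplies $v^a$ by at least $(1-1/L)^a>1/6$, proving (8).

For $u>0$, take $S=\{\lambda<u\}$ and write its measure as $v\varepsilon$. If $v\le1$, then $\langle(1-\lambda/u)_+\rangle\le\varepsilon$. Otherwise (8) bounds this mean by $\varepsilon(v-tv^a/(9au))$. Maximising over $v\ge1$ shows that in both cases
$$\langle(1-\lambda/u)_+\rangle\le\varepsilon\max\{1,9u/t\}^{3/(2L)}.$$
Now $t/(t+\lambda)=\int_0^\infty(1-\lambda/u)_+\,d\nu(u)$ for the probability measure $d\nu=2tu(t+u)^{-3}du$. By Jensen's inequality,
$$\Bigl\langle\frac t{t+\lambda}\Bigr\rangle\le\varepsilon\Bigl(\int\max\{1,9u/t\}^{3/4}d\nu\Bigr)^{2/L}.$$
The integral is finite and independent of $t$. ∎

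## 5. Nearly optimal robust precoders

This section constructs precoders from the kernel of a random matrix. The first lemma treats a single channel, using the leave-one-out method of random matrix theory [10].

**Lemma 6.** *Let $\Gamma\in\mathbb C^{d\times n}$ have independent standard complex Gaussian entries, and let $P$ be an isometry onto $\ker\Gamma$. Suppose $\Lambda=\operatorname{diag}\{\lambda_k\}\ge0$, $t>0$ and $j\ge4$ satisfy*
$$\sum_k\frac t{t+\lambda_k}\le d-j.$$
*Then $\operatorname{tr}(P^H\Lambda P)^{-1}\le12d/t$ with probability at least $1-2ne^{-j/4}$.*

**Proof.** Assume all $\lambda_k>0$. The general case follows by applying the result to $\Lambda+\eta I$ and letting $\eta\downarrow0$.

Let $g_k$ be the columns of $\Gamma$, let $\delta=3j/t$, and put
$$M=I+\sum_k\frac{g_kg_k^H}{\delta\lambda_k}.$$
Let $M_k$ be $M$ with the $k$th term removed. Define $\tau=\operatorname{tr}M^{-1}$, $\tau_k=\operatorname{tr}M_k^{-1}$ and $q_k=g_k^HM_k^{-1}g_k/\delta$. The matrix $M_k^{-1}-M^{-1}$ lies between $0$ and $I$ and has rank at most one, so $\tau\le\tau_k\le\tau+1$.

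The Sherman–Morrison formula gives $g_k^HM^{-1}g_k/\delta=\lambda_kq_k/(\lambda_k+q_k)$. Substituting this into $\operatorname{tr}M^{-1}(M-I)$ and into the Woodbury formula yields
$$d-\tau=\sum_k\frac{q_k}{\lambda_k+q_k},\qquad\operatorname{tr}(\Lambda+\Gamma^H\Gamma/\delta)^{-1}=\sum_k\frac1{\lambda_k+q_k}.\tag{9}$$

If $0\le B\le I$ and $g$ is standard complex Gaussian, then
$$\mathbb Ee^{g^HBg/2}=\det(I-B/2)^{-1}\le e^{\operatorname{tr}B},\qquad\mathbb Ee^{-g^HBg}=\det(I+B)^{-1}\le e^{-\operatorname{tr}B/2}.$$
Since $M_k$ is independent of $g_k$, Markov's inequality shows that, with the stated probability,
$$\tau_k/2-j/4\le\delta q_k\le2\tau_k+j/2\quad\text{for all }k.$$

Assume this event. If $\tau<j$, then every $q_k\le t$, and (9) gives $d-\tau\le d-j$, a contradiction. Hence $\tau\ge j$, and every $q_k\ge t/12$. As $\Gamma P=0$, (1) and (9) imply
$$\operatorname{tr}(P^H\Lambda P)^{-1}\le\sum_k\frac{12}{\lambda_k+t}\le\frac{12d}t.\qquad∎$$

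**Theorem 7.** *There is an absolute constant $C$ such that the following hold whenever $p<n<pL$.*

(a) *If $n-p\ge CL\log n$, then $\Phi\le C\,\Xi\exp\bigl(CL^2\log n/(n-p)\bigr)$.*

(b) *If $\min\{n-p,\ pL-n\}\ge CL^2\log n$, then $\Phi-1\le C\Psi$.*

**Proof.** (a) By reflecting zeros in the unit circle, and adding zeros at the origin if necessary, write the spectrum of each unit norm channel as
$$\lambda(\omega)=\alpha\prod_{l=1}^{L-1}|e^{i\omega}-a_l|^2,\qquad|a_l|\le1.$$
The product has mean between $1$ and $4^{L-1}$, so $4^{1-L}\le\alpha\le1$.

Divide $[-1,1]^2$ into squares of side $1/(2nL)$. Classify the spectra by the square containing each $a_l$ and the dyadic interval containing $\alpha$. There are at most $N=2L(4nL)^{2L}$ classes. From each non-empty class choose a spectrum $\lambda^*$, with zeros $a_l^*$.

Call $k$ exceptional if $|e^{i\omega_k}-a_l^*|<2/n$ for some $l$. The points $e^{i\omega_k}$ are at least $4/n$ apart, so fewer than $L$ indices are exceptional. Put $\tilde\lambda_k=0$ at these indices and $\tilde\lambda_k=\lambda^*(\omega_k)$ at the others. Every $\lambda$ in the class satisfies
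$$\lambda(\omega_k)\ge\tfrac12\bigl(1-\tfrac1{2L}\bigr)^{2L}\tilde\lambda_k\ge\tilde\lambda_k/8.\tag{10}$$

Take $j=C_1L\log n$, with $C_1$ an absolute constant so large that $j\ge4$ and $2nNe^{-j/4}<1$. If $C$ is large enough, then $d\ge2(j+2L)$. Define $x\in(r,1)$ by
$$n(1-x)e^{K/L}=d-j-2L,$$
and put $t=t(x)$.

A sublevel set of $\lambda^*$ consists of fewer than $L$ arcs. The number of points $\omega_k$ in it is thus at most $L$ plus $n$ times its measure. Integrating over the levels, allowing for the exceptional indices, and using Lemma 5 gives
$$\sum_k\frac t{t+\tilde\lambda_k}\le2L+n\Bigl\langle\frac t{t+\lambda^*}\Bigr\rangle\le d-j.$$
By a union bound, one precoder satisfies the conclusion of Lemma 6 for all classes. By (10), it has $f(P)\le96d/t(x)$.

It remains to compare $t(x)$ with $t(r)$. By (2),
$$\gamma(x)-\gamma(r)\le\pi\log\frac{1-r}{1-x}\le\pi\Bigl(\frac KL+\frac{2(j+2L)}d\Bigr).$$
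Also $t(x)\ge t(r)e^{-L(\gamma(x)-\gamma(r))}$, and
$$\frac d{p\,t(r)}=\frac{3(1-r)^2\kappa(r)^{2L}}{rL\sqrt{L\sinh\gamma(r)}}\asymp\Xi.$$
This proves (a).

(b) Let $s=pL-n$. If $s>n/4$, then $1-1/(rL)>1/5$ and (a) suffices. Suppose $s\le n/4$, and note that $s\ge L^2$ if $C$ is large enough. Define
$$p_1=\lceil5s/L\rceil\le p,\qquad n_1=p_1L-s\ge4s,\qquad p_2=p_1+L-1.$$
Then $n=n_1+(p-p_1)L$. The rate $r_2=p_2/n_1$ satisfies $1<r_2L\le3/2$. Hence $r_2\le3/4$, $n_1-p_2\ge s$ and, by (2), $L\gamma(r_2)\lesssim1$. Part (a) supplies an $n_1\times p_2$ precoder with worst case MSE $\lesssim p_2\lesssim s/L$.

Its range contains a $p_1$-dimensional subspace of signals whose last $L-1$ time samples vanish. By (1), restricting to this subspace does not increase the MSE. For these signals, cyclic and ordinary convolution coincide.

Use them in the first $n_1$ time samples. Send each of the other $p-p_1$ symbols as a pulse followed by $L-1$ zeros. The outputs of these parts have disjoint supports for every channel, and each pulse has MSE one. Therefore $f(P)-p\lesssim s/L$, that is, $\Phi-1\lesssim1-1/(rL)$. Since $rL\le5/4$ implies $\Xi\gtrsim1$, part (b) follows after enlarging $C$. ∎

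Theorems 3 and 7 together give the following.

**Corollary 8.** (a) *Under the hypotheses of Theorem 7(b),*
$$\max\{r,1/(rL)\}\,\Psi\lesssim\Phi-1\lesssim\Psi.$$
*In particular, $\Phi-1\asymp\Psi$ if in addition $r\ge1/2$ or $rL\le2$.*

(b) *If $p/n\to r_0\in(0,1)$, $L\to\infty$ and $L=o(n/\log n)$, then*
$$\frac1L\log\Phi(n,p,L)\to2\log\tan\frac{\pi(1+r_0)}4.$$

**Remark.** The second bound in (6), and its mean, use only $\operatorname{tr}P^HP\le p$. Under this weaker average energy constraint, the proof of Lemma 2 still gives $f(P)/p\gtrsim(1-r)\Xi/(rL)$. The exponent in Corollary 8(b) is therefore unchanged by power loading.

## 6. Optimal precoders for two-tap channels

This section obtains exact values for $L=2$. The proof applies a curvature argument, in the manner of Ahlfors [2], to a form of the characteristic function of a contraction [12].

**Theorem 9.** *For all $1\le p<n$,*
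$$\Phi(n,p,2)\ge\frac{2-r}{3(1-r)}.$$
*If $d=n-p$ divides $n$, equality is attained by sending $d$ equal blocks of symbols, each followed by one zero. For every $r\ge1/2$, zero padding with blocks as equal as possible exceeds the bound by at most $d/(12p)$.*

**Proof.** Let $P^HP=I$ and $f(P)<\infty$, and put $T=P^HUP$. The channel $h=(1,-e^{i\theta})/\sqrt2$ has $P^H\Lambda P=I-\operatorname{Re}(e^{i\theta}T)$, where $\operatorname{Re}$ denotes the Hermitian part. These matrices are positive definite, so $T$ has spectral radius below one. Taking means over $\theta$, define
$$\mu=\langle\operatorname{tr}(I-\operatorname{Re}(e^{i\theta}T))^{-1}\rangle\le f(P),\qquad g(y)=\langle\log\det(I\cosh y-\operatorname{Re}(e^{i\theta}T))\rangle,$$
$$v(y)=-\log(2\sinh y)-\frac{g(y)-g(0)}d,\qquad y>0.$$
The main step is to show
$$v''\ge4e^{2v}.\tag{11}$$

Complete the columns of $P$ to an orthonormal basis, in which $U$ has the block form $\left[\begin{smallmatrix}T&B\\C&D\end{smallmatrix}\right]$. For $\zeta=\theta+iy$ and $z=e^{i\zeta}$, put
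$$X=z(I-zT)^{-1}B,\qquad\Theta=z(CX+D),\qquad W=I+X^HX.$$
The $d\times d$ matrix $\Theta$ is holomorphic in $z$ near the closed disc. Since $zU$ maps $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}X\\\Theta\end{smallmatrix}\right]$,
$$I-\Theta^H\Theta=(1-|z|^2)W.\tag{12}$$
Using $TT^H+BB^H=I$,
$$\det W=\det(I+XX^H)=\frac{\det((1+|z|^2)I-2\operatorname{Re}(zT))}{|\det(I-zT)|^2}.$$
The logarithm of the denominator has mean zero. With $c_0=p\log2+g(0)$, it follows that
$$\langle\log\det(I-\Theta^H\Theta)\rangle=c_0-ny-d\,v(y).\tag{13}$$

Write $\Theta'$ for the derivative in $\zeta$. At $y=0$, $\Theta$ is unitary and $\Theta^H\Theta'$ is skew-Hermitian. Differentiating (12) in $y$ there gives $\Theta'=i\Theta W$. So on the unit circle $\langle\log|\det\Theta'|\rangle=c_0$, and $\det\Theta'$ has the same winding number as $\det\Theta$, namely
$$\langle\operatorname{tr}W\rangle=d+\sum_{k\ge0}\operatorname{tr}T^k(I-TT^H)(T^H)^k=n.$$
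Thus $\det\Theta'$ has $n$ zeros in the disc, and Jensen's formula gives
$$\langle\log|\det\Theta'|\rangle\ge c_0-ny,\qquad y>0.\tag{14}$$

Direct differentiation shows
$$-(\partial_\theta^2+\partial_y^2)\log\det(I-\Theta^H\Theta)=4\operatorname{tr}\bigl[(I-\Theta^H\Theta)^{-1}\Theta'^H(I-\Theta\Theta^H)^{-1}\Theta'\bigr].$$
The bracketed matrix is similar to a positive semidefinite one. By the arithmetic–geometric mean inequality, the right side is at least
$$4d\Bigl(\frac{|\det\Theta'|}{\det(I-\Theta^H\Theta)}\Bigr)^{2/d}.$$
Average over $\theta$ and use the convexity of the exponential, together with (13) and (14). This proves (11).

Since $v'<0$, (11) shows that $(v')^2-4e^{2v}$ is non-increasing. As $y\to\infty$, $g'\to p$ and $v\to-\infty$, so its limit is $n^2/d^2$. As $y\to0$, $g(y)=g(0)+\mu y^2/2+O(y^4)$, which gives the power series expansion
$$v(y)+\log(2y)=-\Bigl(\frac16+\frac\mu{2d}\Bigr)y^2+O(y^4).$$
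The limit at zero is therefore $1+3\mu/d$. Comparing the two limits,
$$f(P)\ge\mu\ge\frac{n^2-d^2}{3d}=p\,\frac{2-r}{3(1-r)}.$$

For the construction, split the $n$ time samples into $d$ runs of lengths $n_1,\dots,n_d\ge2$. Leave the last sample of each run empty and send one symbol in each other sample. For $\|h\|=1$, the matrix $P^H\Lambda P$ is a direct sum of tridiagonal Toeplitz matrices. Its eigenvalues are $1-a\cos(\pi k/n_l)$ for $1\le k<n_l$, where $a=2|h_0h_1|\le1$.

The sum of their reciprocals is even and convex in $a$, so it is largest at $a=1$. The identity $\sum_{k=1}^{N-1}(1-\cos(\pi k/N))^{-1}=(N^2-1)/3$ then gives
$$f(P)=\frac13\sum_l(n_l^2-1).$$
Equal runs meet the lower bound. Runs differing by at most one satisfy $\sum n_l^2\le n^2/d+d/4$, which proves the last assertion. ∎

## 7. Summary

This paper extended the threshold $n\ge pL$ of [7] to a quantitative trade-off between redundancy and worst case MSE. When $n-p$ and $pL-n$ are at least a constant times $L^2\log n$, the optimal excess MSE was determined within a factor $O(\min\{1/r,rL\})$. At a fixed rate, its exponential growth rate in $L$ was found exactly for $L=o(n/\log n)$. For two-tap channels, zero padding was proved optimal at every rate $1-1/N$ with $N\ge2$ an integer.

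Three questions remain open: the order of the polynomial factor when $r\to0$ and $rL\to\infty$, matching upper bounds for shorter blocks, and the exact two-tap optimum at the other rates above one half.
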